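# Sequential best response can fail on three parallel links, for M/M/1 queues and for every admissible cost function

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A routing game over parallel links has a unique Nash equilibrium, and it has been conjectured that players who best respond in round-robin order always reach it. We show that the conjecture fails for *every* admissible cost function, meaning one that is twice continuously differentiable, strictly increasing, convex, and unbounded at capacity. For each such function, suitable link weights, capacities and demands give a three-link game with a nonconstant periodic orbit. The same is true of unweighted M/M/1 queues. Inertia does not restore convergence: for each fixed step size in $(0,1)$, there is an open set of games in which the relaxed dynamics miss the equilibrium from almost every starting point. When the cost at zero load is positive, as for M/M/1 queues, there is also an open set of games in which exact best responses miss the equilibrium from almost every starting point near it. The last two results extend to BPR latencies of sufficiently high degree. All these games have many players.

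**Keywords:** best-response dynamics, routing games, M/M/1 queues, Nash equilibrium, instability

## 1. INTRODUCTION

In competitive routing and load balancing, each of several users divides its traffic among parallel links so as to minimize its own delay. Orda, Rom and Shimkin [13] proved that this game has a unique Nash equilibrium. The standard distributed algorithm for finding it lets the users re-optimize one at a time in a fixed cyclic order.

Convergence of this algorithm was proved in [13] for two users and two links. Altman *et al.* [1] treated any number of users on two links with linear latencies, and Mertzios [12] treated two users on any number of links. On two links the game has scalar strategies and strategic substitutes, a class with its own convergence theory [5, 9]. Grosu and Chronopoulos [7] applied the algorithm to parallel M/M/1 queues, observed convergence in experiments, and left open the case of more than two users.

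Brun, Prabhu and Seregina [2] considered latencies $c_j\phi(y/r_j)$ built from one cost function $\phi$. They proved convergence for two players and for linear $\phi$. They conjectured that the Jacobian matrices of a round of play always have joint spectral radius less than one, which would imply convergence in general.

The closest negative result concerns continuous time. Ghosh [6, Theorem 9.2] obtains attracting periodic orbits on parallel links in a model with user-specific delays, choosing the delay functions for that purpose. On the positive side, Harks [8, Theorem 5] shows that interior rest points of regularized Frank–Wolfe dynamics on parallel links are locally stable. Chaos is known for multiplicative weights with large steps in nonatomic routing games [3]. None of these results decides the round-robin question for a prescribed latency, such as that of the M/M/1 queue.

**Contributions:** We prove that no cost function in the capacitated model of [2] guarantees convergence. For every admissible $\phi$, and also for unweighted M/M/1 queues, we construct three-link games with the following behaviours.

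1. Exact best responses have a nonconstant periodic orbit (Theorem 1).
2. For any prescribed $\alpha_0\in(0,1)$, the equilibrium is unstable for all step sizes in $[\alpha_0,1]$, throughout an open set of games. For step sizes in $[\alpha_0,1)$, almost no trajectory converges to it (Theorem 2).
3. Provided $\phi(0)>0$, exact best responses miss the equilibrium from almost every point of a neighbourhood of it, throughout an open set of games (Theorem 3).

Results 2 and 3 also hold for Bureau of Public Roads (BPR) latencies of sufficiently high degree. In particular, the M/M/1 question has a negative answer, and the conjecture of [2] is false for each admissible $\phi$ separately.

Our games have many players and a particular order of play, which in the capacitated case is the order of decreasing demand. The oscillations we exhibit are slow and may be small. We make no claim about few players or random orders.

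Section 2 describes the model. Section 3 analyses the Jacobian of a round through a scalar transfer function. Section 4 states and proves the main results. The games are constructed in Appendix A, and Appendix B gives a numerical M/M/1 instance.

## 2. PROBLEM STATEMENT

### 2.1 Notations

We write $t_+=\max(t,0)$, and $\mathbf 1$ for the all-ones vector. Along a sequence, $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ stays between two positive constants. A null set of strategy profiles is one of Lebesgue measure zero in their affine hull.

### 2.2 Non-cooperative routing game

Player $u$ has demand $\lambda_u>0$ and sends $x_{u,j}\ge0$ over link $j$, with $\sum_jx_{u,j}=\lambda_u$. The load of link $j$ is $y_j=\sum_ux_{u,j}$. Player $u$ minimizes $\sum_jx_{u,j}\ell_j(y_j)$.

**Assumption 1.** The function $\phi:[0,1)\to[0,\infty)$ is twice continuously differentiable, strictly increasing and convex, and $\phi(\rho)\to\infty$ as $\rho\to1$.

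This is the assumption of [2], and we call such a function *admissible*. We consider three families of games, all with positive parameters.

- $\mathcal F_\phi$: $\ell_j(y)=c_j\phi(y/r_j)$ for a fixed admissible $\phi$.
- $\mathcal F_{\rm M/M/1}$: $\ell_j(y)=1/(r_j-y)$.
- $\mathcal F_m$: $\ell_j(y)=c_j(1+(y/r_j)^m)$ for a fixed integer $m\ge2$.

The set of feasible profiles is $\mathcal X$. In the first two families, feasibility includes $y_j<r_j$. An *open set of games* is a nonempty open set of the family's parameters, including the demands, for fixed numbers of players and links.

### 2.3 Nash equilibrium

The marginal cost of player $u$ on link $j$ is
$$g_{u,j}=\ell_j(y_j)+x_{u,j}\ell_j'(y_j).$$
Each player's problem is strictly convex. Its solution $\mathrm{BR}_u(\mathbf x_{-u})$ is unique, and is continuous in $\mathbf x_{-u}$ and in the parameters. It is characterized by the existence of $\mu_u$ such that $g_{u,j}\ge\mu_u$ for all $j$, with equality on the links used. The game has exactly one Nash equilibrium $\mathbf x^*$ [13].

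### 2.4 Best-response dynamics

Fix a step size $\alpha\in(0,1]$. In a round, the players move once each in index order, and player $u$ replaces $\mathbf x_u$ by
$$(1-\alpha)\mathbf x_u+\alpha\,\mathrm{BR}_u(\mathbf x_{-u}).$$
Let $f_\alpha:\mathcal X\to\mathcal X$ be the map of one round. Exact best response is the case $\alpha=1$.

## 3. THE TRANSFER FUNCTION APPROACH

A *three-class game* has three links and players $0,\dots,n$, where $n=n_1+n_2$. Player $0$ is *large* and forms class $0$. The others are *small*: the first $n_1$ form class $1$ and the rest form class $2$. Players of class $s$ have the same equilibrium flows $x^*_{s,j}$ and the same equilibrium marginal cost $\mu_s$. With $\ell_j^*=\ell_j(y_j^*)$, we require
$$\max(\ell_1^*,\ell_2^*)<\min(\mu_1,\mu_2),\qquad \max(\mu_1,\mu_2)<\ell_3^*\le\mu_0 .$$
Thus everybody uses links 1 and 2, and no small player uses link 3. The game is *regular* if $\ell_3^*<\mu_0$. It is *marginal* if $\ell_3^*=\mu_0$, in which case $y_3^*=0$.

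The mechanism is as follows. A small player passes on a slow oscillation of the load of link 1 with a phase shift and very little damping. We arrange that each class turns the oscillation through half a turn, about a centre determined by the load of link 3. Two half-turns about different centres compose to a translation, which can outweigh the damping.

### 3.1 Properties of the best-response function

Put
$$d_j=\ell_j'(y_j^*),\qquad h_{s,j}=d_j+x^*_{s,j}\ell_j''(y_j^*),\qquad H_j=d_j+h_{0,j}.$$
For $s=1,2$, define
$$a_s=\frac{h_{s,1}+h_{s,2}}{d_1+d_2},\quad b_s=\frac{h_{s,2}}{h_{s,1}+h_{s,2}},\quad p=\frac{d_1+d_2}{H_1+H_2},\quad b_0=\frac{H_2}{H_1+H_2},$$
$$\gamma=\Big(1+\frac{H_3}{H_1}+\frac{H_3}{H_2}\Big)^{-1},\quad q=\gamma\Big(\frac{d_2}{H_2}-\frac{d_1}{H_1}\Big),\quad \epsilon=\frac{(b_2-b_0)q}{p},\quad \delta=\frac{(b_1-b_2)q}{p}.$$
We have $a_s\ge1$ and $0<p\le1/2$. Throughout this section we assume $q>0$ and $|\epsilon|+|\delta|<1$.

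Near $\mathbf x^*$, the best responses of small players avoid link 3. Let $\xi\in\mathbb R^n$ be the deviations of their flows on link 1 from equilibrium, and let $X=\mathbf 1^T\xi$. For $\alpha=1$, the large player's initial strategy is irrelevant. On profiles where the small players avoid link 3, a round is therefore described by a map $\xi\mapsto\bar f(\xi)$.

Define a matrix $A$ and a vector $B$ by letting $\xi'=A\xi+Bv$ be the solution of
$$w_0=pX-b_0v,\qquad \xi_u'=-a_s(w_u+b_sv),\qquad w_u=w_{u-1}+\xi_u'-\xi_u,\tag{1}$$
where $u=1,\dots,n$ and $s$ is the class of $u$. Set $J=A+qB\mathbf 1^T$.

**Lemma 1.**

*(i) In a regular game, the best responses near $\mathbf x^*$ are restrictions of $C^1$ functions of the flows and parameters, and $D\bar f(0)=J$.*

*(ii) In a marginal game, $\bar f(\xi)=A\xi+qBX_++o(|\xi|)$. Moreover, there are two $C^1$ maps $\bar f^-$ and $\bar f^+$ whose arguments are $\xi$, the small players' initial flows on link 3, and the parameters. At the equilibrium of the given game, their $\xi$-derivatives are $A$ and $J$. At every nearby argument, one of the two maps gives the outcome of a round.*

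*(iii) Neither $0$ nor $1$ is an eigenvalue of $A$ or of $J$.*

**Proof.** Dots denote first-order variations, so that $\dot g_{u,j}=d_j\dot x_{u,j}+h_{s,j}\dot y_j$.

(i) Near $\mathbf x^*$, each best response equalizes marginal costs on a fixed set of links, and the implicit function theorem applies. After the large player's move,
$$H_1\dot y_1-d_1X=H_2\dot y_2+d_2X=H_3\dot y_3,\qquad \dot y_1+\dot y_2+\dot y_3=0.\tag{2}$$
Write $w_0=\dot y_1$ and $v=\dot y_3$. The first equality gives $w_0=pX-b_0v$, and the whole system gives $v=qX$.

Let $w_u$ be the variation of $y_1$ after player $u$ has moved. That player's optimality condition is
$$d_1\xi'_u+h_{s,1}w_u=-d_2\xi_u'-h_{s,2}(w_u+v).$$
This is (1).

(ii) Extend $\ell_3$ as a $C^2$ function to the left of $0$. Let the large player equalize marginal costs either on links 1 and 2, with no flow on link 3, or on all three links, with no sign constraint. Both systems are nonsingular, even if $H_3=0$. They define $\bar f^-$ and $\bar f^+$, with $v=0$ and $v=qX$ respectively. By continuity, the true best response is one of these two solutions.

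Consider the given game, with no small player on link 3. If the large player uses link 3, its flow there is $qX+o(X)>0$, so $X>0$. If it does not, its marginal cost is at most $\ell_3(0)=\mu_0$. By the first equality in (2) with $v=0$, the variation of this marginal cost is a positive multiple of $qX$. Hence $X\le0$, and the expansion follows.

(iii) Put $v=\iota qX$, with $\iota=0$ for $A$ and $\iota=1$ for $J$.

If $\xi'=0$, then $w_n=-b_2v$ and $w_n-w_0=-X$. Hence $(1-p(1+\iota\epsilon))X=0$, so $X=0$. All the $w_u$ then vanish, and $\xi=0$.

If $\xi'=\xi$, then $w_u=w_0$ for all $u$. So $\xi_u=-a_1p(1+\iota\epsilon+\iota\delta)X$ in class 1, and $\xi_u=-a_2p(1+\iota\epsilon)X$ in class 2. Summing gives $X=0$, and then $\xi=0$. ∎

**Corollary 1.** *In all games near a regular game, the players use the same links at equilibrium. The equilibrium and $Df_\alpha(\mathbf x^*)$ depend continuously on the parameters and on $\alpha$.*

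**Proof.** Since $I-J$ is invertible, the fixed point of $\bar f$ persists by the implicit function theorem. It gives the equilibrium, and the inequalities that determine the links used are strict. ∎

### 3.2 Structure of the Jacobian matrices

Define
$$\psi_s(z)=1-\frac{\alpha a_s(z-1)}{(1+a_s)(z-1)+\alpha},\qquad G_s=\psi_s^{\,n_s},\qquad G=G_1G_2,\qquad \beta(z)=\frac{\alpha z}{z-1+\alpha},$$
$$F_\alpha(z)=\frac{z-1}{p}+\Big(\frac{1-\beta}{p}+\beta(1+\epsilon)\Big)(1-G)+\delta\beta\,G_2(1-G_1).$$
For $\alpha=1$ we have $\beta=1$ and $\psi_s=z/((1+a_s)z-a_s)$. Then $F_1=P+Q$, where
$$P=\frac{z-1}{p}+1-G,\qquad Q=\epsilon(1-G)+\delta G_2(1-G_1).$$

**Lemma 2.**

*(i) In a regular game, every zero of $F_\alpha$ with $|z|>1$ is an eigenvalue of $Df_\alpha(\mathbf x^*)$. It has an eigenvector in which the small players avoid link 3.*

*(ii) Let $\alpha=1$. The spectral radius of $A$ is less than one. For $|z|\ge1$ and $z\ne1$, we have $P(z)\neq0$ and*
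$$\Phi(z):=q\mathbf 1^T(zI-A)^{-1}B=-Q(z)/P(z).$$
*Such a $z$ is an eigenvalue of $J$ if and only if $\Phi(z)=1$, that is, $F_1(z)=0$.*

**Proof.** The linearized update of a small player is
$$\xi_u'-\xi_u=-\frac{\alpha}{1+a_s}\big(a_s(w_{u-1}+b_sv)+\xi_u\big).$$
For $|z|\ge1$ and $z\neq1$, the condition $\xi_u'=z\xi_u$ is therefore equivalent to
$$w_u+b_sv=\psi_s(z)(w_{u-1}+b_sv),\qquad \xi_u=\frac{w_u-w_{u-1}}{z-1}.\tag{3}$$
Iterating through both classes gives
$$w_0-w_n=(1-G)(w_0+b_2v)+(b_1-b_2)\,G_2(1-G_1)\,v.\tag{4}$$

(i) Take the large player's initial deviation to be $\beta/z$ times its linearized best response to $X=1$. If indeed $X=1$, its update multiplies this deviation by $z$, and leaves $v=\beta q$ and $w_0=1-\beta+\beta p-b_0v$. Define $\xi$ from these values by (3). We obtain an eigenvector provided $\mathbf 1^T\xi=1$, that is, $w_n-w_0=z-1$. By (4), this is the equation $F_\alpha(z)=0$.

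(ii) For the stated $z$, we have $|\psi_s|<1$ and $|1+(z-1)/p|\ge1$. Thus
$$|P|\ge1-|G|>0.\tag{5}$$
If $z\xi=A\xi+Bv$, then (1) and (4) give $PX+Qv/q=0$. Taking $v=0$ yields $X=0$, and then $\xi=0$ by (3). With Lemma 1(iii), this bounds the spectral radius of $A$. Taking $v=q$ yields the formula for $\Phi$. Finally, $\det(zI-J)=(1-\Phi(z))\det(zI-A)$. ∎

### 3.3 Games with many players

Set
$$M=\frac12\Big(n_1a_1+n_2a_2+\frac1p\Big),\qquad \sigma=\frac{2+a_1+a_2}{2M}.$$

**Definition 1.** A sequence of three-class games with $q>0$ is *critical with gain* $\Gamma>0$ if, for $s=1,2$,
$$n_s\to\infty,\qquad pa_s\asymp1,\qquad n_sa_s\sim M,\qquad \epsilon\to0,\qquad \frac{2\delta}{\pi^2\sigma}\to\Gamma .$$

The $a_s$ need not be bounded. Along a critical sequence,
$$\sigma\asymp\frac1n\asymp\frac{a_s}M\asymp\frac1{pM},\qquad \sum_{s=1}^2n_sa_s(1+a_s)\sim2\sigma M^2.\tag{6}$$
In particular $\delta\to0$, so the standing assumption eventually holds.

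**Lemma 3.** *Along a critical sequence with step sizes $\alpha\to\bar\alpha\in(0,1]$, uniformly for $\zeta$ in compact subsets of $\mathbb C$,*
$$\frac1\sigma F_\alpha\Big(\exp\frac{\mathrm i\pi+\sigma\zeta}{M}\Big)\longrightarrow 2\zeta+\pi^2\Big(\frac2{\bar\alpha}-1-\Gamma\Big).$$
*If $\Gamma>2/\bar\alpha-1$, then $F_\alpha$ eventually has a zero with $|z|>1$.*

**Proof.** Let $t=(\mathrm i\pi+\sigma\zeta)/M$ and $z=e^t$. Both $a_st$ and $t/p$ are $O(\sigma)$. Taylor expansion gives
$$\log\psi_s(e^t)=-a_st+a_s(1+a_s)\Big(\frac1\alpha-\frac12\Big)t^2+O(a_s^3|t|^3).$$
Hence $G_s\to-1$. By (6) and the definition of $M$,
$$\sum_sn_s\log\psi_s=-2\pi\mathrm i-2\sigma\zeta+\frac tp-\pi^2\sigma\Big(\frac2\alpha-1\Big)+o(\sigma).$$
It follows that $1-G=O(\sigma)$ and
$$\frac{z-1}p+1-G=2\sigma\zeta+\pi^2\sigma\Big(\frac2\alpha-1\Big)+o(\sigma).$$
Since $1-\beta=O(|t|)$, the coefficient of $1-G$ in $F_\alpha$ tends to one. The last term of $F_\alpha$ is $-2\delta(1+o(1))=-\pi^2\Gamma\sigma+o(\sigma)$. This proves the limit. If $\Gamma>2/\bar\alpha-1$, the limit function has a zero with positive real part, and Hurwitz's theorem applies. ∎

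**Lemma 4.** *Let $\alpha=1$. Along a critical sequence, let $\omega\in(0,\pi]$ satisfy $M\omega\to\tau\in[0,\infty]$. If $\tau=l\pi$ with $l$ odd, then $\limsup|\Phi(e^{\mathrm i\omega})|\le\Gamma/l^2$. Otherwise, $\Phi(e^{\mathrm i\omega})\to0$. Consequently,*
$$\limsup\max_{|z|=1}|\Phi(z)|\le\Gamma,\qquad \max_{|z|=1}\big|(1+z^{-\lfloor M\rfloor})\Phi(z)\big|\to0.\tag{7}$$

**Proof.** Let $z=e^{\mathrm i\omega}$. If $\tau=0$, then $1-G_1\sim\mathrm iM\omega$ and $P\sim1-G\sim2\mathrm iM\omega$. Thus $\Phi\to0$.

Suppose $\tau>0$. We have
$$|\psi_s|^{-2}=1+a_s(1+a_s)|z-1|^2.\tag{8}$$
By Bernoulli's inequality, (5) and (6), there is a constant $C$ such that
$$C|P|\ge\min\{1,\sigma(M\omega)^2\}.\tag{9}$$
The ratio $(1-G)/P$ is bounded. This is immediate when the minimum in (9) is $1$. In the other case, write the ratio as $1-(z-1)/(pP)$ and use $|z-1|/p=O(\sigma M\omega)$. Therefore
$$|\Phi|\le\frac{\delta\,|1-G_1|}{|P|}+o(1).$$

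If $\tau=\infty$, the right side tends to zero by (9), since $\delta=O(\sigma)$.

If $\tau$ is finite, then $G_s\to e^{-\mathrm i\tau}$ and $P\to1-e^{-2\mathrm i\tau}$. So $\Phi\to0$ unless $\tau=l\pi$ for an integer $l$. In that case (5), (6) and (8) give $|P|\ge1-|G|\sim\sigma\pi^2l^2$, whence
$$\limsup|\Phi|\le\frac{\Gamma\,|1-(-1)^l|}{2l^2}.$$

For (7), pass to subsequences and use conjugate symmetry and continuity at $z=1$. Note that $z^{-\lfloor M\rfloor}\to-1$ when $\tau$ is an odd multiple of $\pi$. ∎

The next result is where the cost function enters.

**Proposition 1.**

*(i) Consider $\mathcal F_\phi$ or $\mathcal F_{\rm M/M/1}$, and a compact interval $\mathcal I\subset(0,\infty)$. For all large $k$, there are an integer $N_k$ and regular games $\mathcal G_k(\Gamma,\nu)$, continuous in $(\Gamma,\nu)\in\mathcal I\times[-1,1]$, whose class sizes depend only on $k$. Whenever $(\Gamma_k,\nu_k)\to(\Gamma,\nu)$, the sequence $\mathcal G_k(\Gamma_k,\nu_k)$ is critical with gain $\Gamma$, and*
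$$\frac1\sigma\Big(\frac{2M}{N_k}-1\Big)\to\nu .$$

*(ii) For every $\Gamma>0$, there is a critical sequence of marginal games with gain $\Gamma$ in $\mathcal F_{\rm M/M/1}$, and in $\mathcal F_\phi$ if $\phi(0)>0$. There is also one, indexed by all large $m$, whose $m$th game lies in $\mathcal F_m$.*

*(iii) Every marginal game is a limit of regular games in the same family. These have the same equilibrium flows on links 1 and 2, and their constants $d_j,h_{s,j}$ converge to those of the marginal game.*

**Proof.** See Appendix A. ∎

## 4. NON-CONVERGENCE OF BEST-RESPONSE DYNAMICS

Our main results are the following.

**Theorem 1.** *For every admissible $\phi$, the family $\mathcal F_\phi$ contains a three-link game in which exact best response has a nonconstant periodic orbit. So does $\mathcal F_{\rm M/M/1}$.*

**Theorem 2.** *Let $\alpha_0\in(0,1)$. Consider $\mathcal F_\phi$ for any admissible $\phi$, or $\mathcal F_{\rm M/M/1}$, or $\mathcal F_m$ with $m$ sufficiently large in terms of $\alpha_0$. The family contains an open set of three-link games in which:*

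*(a) $Df_\alpha(\mathbf x^*)$ has spectral radius greater than one for every $\alpha\in[\alpha_0,1]$;*

*(b) for every $\alpha\in[\alpha_0,1)$, the points of $\mathcal X$ whose trajectory converges to $\mathbf x^*$ form a null set.*

**Theorem 3.** *Consider $\mathcal F_\phi$ for any admissible $\phi$ with $\phi(0)>0$, or $\mathcal F_{\rm M/M/1}$, or $\mathcal F_m$ with $m$ sufficiently large. The family contains an open set of three-link games with the following property. The equilibrium has a neighbourhood in $\mathcal X$ from almost every point of which exact best response does not converge to it.*

The joint spectral radius of a set of matrices is at least the spectral radius of each member. Hence Theorem 2(a) with $\alpha=1$ refutes Conjecture 1 of [2], using only Jacobians that occur at equilibria of games in $\mathcal F_\phi$.

### 4.1 Periodic orbits

The proof is a Lyapunov–Schmidt reduction. We use the Poincaré–Miranda theorem [10]: a continuous map from a rectangle to $\mathbb R^2$ has a zero if each component has opposite signs on the corresponding pair of opposite sides.

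**Proof of Theorem 1.** Apply Proposition 1(i) with $\mathcal I=[1/2,3/2]$. Write $N=N_k$ and $z_l=e^{2\pi\mathrm il/N}$. The point $z_1$ corresponds in Lemma 3 to $\zeta=\mathrm i\pi(2M/N-1)/\sigma$. By compactness, uniformly on $\mathcal I\times[-1,1]$,
$$F_1(z_1)/\sigma\to\pi^2(1-\Gamma)+2\pi\mathrm i\nu.\tag{10}$$
For $2\le l\le N/2$, the argument $\omega$ of $z_l$ satisfies $M\omega\ge2\pi-o(1)$. Lemma 4 therefore gives $|\Phi(z_l)|\le1/6+o(1)$ uniformly.

Fix $k$ so large that these values of $|\Phi|$ are less than one and the error in (10) is less than one. By Lemmas 1 and 2, $z_lI-J$ is invertible for $l\not\equiv\pm1 \pmod N$, and $z_{\pm1}I-A$ is invertible.

Let $\Pi$ project real $N$-periodic sequences onto the Fourier modes $\pm1$. For small $\eta>0$, consider the following equation for an $N$-periodic sequence $(\xi^t)$, with $X^t=\mathbf 1^T\xi^t$:
$$\xi^{t+1}=\bar f(\xi^t)+qB\,\big[\eta\cos(2\pi t/N)-(\Pi X)^t\big].\tag{11}$$
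Its linearization at zero acts by $z_{\pm1}I-A$ on modes $\pm1$, and by $z_lI-J$ on the other modes. It is thus invertible throughout the compact rectangle. By the implicit function theorem, (11) has a solution that is continuous in $(\Gamma,\nu)$ and satisfies, uniformly as $\eta\to0$,
$$\xi^t=\eta\,\mathrm{Re}\big(z_1^t(z_1I-A)^{-1}qB\big)+o(\eta).$$
The bracket in (11) equals $\eta\,\mathrm{Re}(Rz_1^t)$, where $R$ is continuous in $(\Gamma,\nu)$ and
$$R=1-\Phi(z_1)+o(1)=F_1(z_1)/P(z_1)+o(1).$$

For small $\eta$, the function $P(z_1)R/\sigma$ lies within distance $2$ of the right side of (10). Its real part has opposite signs at $\Gamma=1/2$ and $\Gamma=3/2$. Its imaginary part has opposite signs at $\nu=\pm1$. Hence $R=0$ for some $(\Gamma,\nu)$.

In that game, $(\xi^t)$ is a periodic orbit of $\bar f$. It is nonconstant because $(\Pi X)^t=\eta\cos(2\pi t/N)$. Adjoining the large player's best responses gives a periodic orbit of $f_1$. ∎

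### 4.2 Best responses with inertia

The next lemma, and its use together with nonsingular updates, are standard; see for example [11].

**Lemma 5.** *Let a map be $C^1$ near a fixed point, with Jacobian of spectral radius greater than one. The points whose forward orbits stay in a sufficiently small closed ball around the fixed point form a closed null set.*

**Proof.** Split the space into the spectral subspace $U^+$ of eigenvalues of modulus greater than one and its spectral complement $U^-$. Choose norms and numbers $1<\lambda_-<\lambda_+$ so that the Jacobian expands $U^+$ by at least $\lambda_+$ and has norm at most $\lambda_-$ on $U^-$.

On a small ball, the nonlinear part of the map has Lipschitz constant less than $(\lambda_+-\lambda_-)/2$ in the maximum of the two norms. Suppose that the difference $\Delta$ of two points satisfies $|\Delta^+|\ge|\Delta^-|$. The difference of their images then satisfies the same inequality, and $|\Delta^+|$ is multiplied by at least $(\lambda_++\lambda_-)/2>1$. So the set in question meets each translate of $U^+$ at most once. It is closed, and is null by Fubini's theorem. ∎

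**Proof of Theorem 2.** Proposition 1 provides a critical sequence of regular games with gain $2/\alpha_0$; for $\mathcal F_m$, combine parts (ii) and (iii). Every game far enough along the sequence satisfies (a). Otherwise, a subsequence with convergent step sizes would contradict Lemmas 2(i) and 3. By Corollary 1 and compactness of $[\alpha_0,1]$, property (a) holds on an open set of games.

Now let $\alpha<1$. For fixed $\mathbf x_{-u}$, the update of player $u$ is an invertible affine function of $\mathbf x_u$. By Fubini's theorem, preimages of Borel null sets under this update are null. The same is then true of $f_\alpha$.

Apply Lemma 5 to the local $C^1$ extension of $f_\alpha$ given by Lemma 1(i). Every trajectory that converges to $\mathbf x^*$ eventually enters the resulting null set. Its starting point lies in a countable union of null sets. ∎

### 4.3 Exact best responses

Exact best responses can map open sets into null sets, so the last argument needs a trapping region on which this does not happen. We obtain one from the constraint $y_3\ge0$. In a marginal game, link 3 is active during only half of an oscillation, and this halves the gain. The following lemma makes this precise by a small-gain argument [4].

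**Lemma 6.** *Far enough along a critical sequence with gain $\Gamma<2$, the map $L(\xi)=A\xi+qBX_+$ satisfies $|L^{t_0}(\xi)|\le|\xi|/4$ for some $t_0$ and all $\xi$.*

**Proof.** Let $\Gamma'$ and $\eta$ be the two maxima in (7). Far enough along the sequence, $\Gamma'(1+\eta)+\eta<2$. Fix such a game.

Along an orbit $(\xi^t)_{t\ge0}$ of $L$, the sequence $X=(X^t)$ satisfies
$$X=Y+\Phi X_+ .$$
Here $Y^t=\mathbf 1^TA^t\xi^0$, and $\Phi$ denotes the causal convolution with transfer function $\Phi(z)$. Let $\mathsf D$ delay a sequence by $\lfloor M\rfloor$ steps, padding with zeros. Let $\|\cdot\|$ be the $\ell^2$ norm over any finite initial time interval. By Parseval's identity and causality, $\Phi$ and $(1+\mathsf D)\Phi$ have norms at most $\Gamma'$ and $\eta$. Therefore
$$\|(1+\mathsf D)X\|\le2\|Y\|+\eta\|X\|.$$

Pointwise,
$$|(1-\mathsf D)X_+-X|=|(-X)_+-(\mathsf DX)_+|\le|(1+\mathsf D)X|.$$
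Hence $\|(1-\mathsf D)X_+\|\le(1+\eta)\|X\|+2\|Y\|$. The identity
$$2X=2Y+\Phi(1-\mathsf D)X_++(1+\mathsf D)\Phi X_+$$
now gives
$$\big(2-\Gamma'(1+\eta)-\eta\big)\|X\|\le2(1+\Gamma')\|Y\|.$$

Since $A$ has spectral radius less than one, it follows that $\sum_{t\ge0}|\xi^t|^2\le C|\xi^0|^2$, with $C$ independent of the orbit. Applying this from each time $t\le t_0$ gives $|\xi^{t_0}|^2\le C|\xi^t|^2$. Summing over $t$ yields $(t_0+1)|\xi^{t_0}|^2\le C^2|\xi^0|^2$. Take $t_0$ large. ∎

**Proof of Theorem 3.** Take a critical sequence of marginal games with gain $3/2$, and fix a game $\mathcal G$ far along it. By Lemmas 2(ii) and 3, its matrix $J$ has spectral radius greater than one. Lemma 6 also applies to it. In nearby games, we continue to measure $\xi$ from the equilibrium of $\mathcal G$.

By Lemma 1(ii) and (iii), there is a ball $V$ around $0$ on which a round is given, at each point, by one of two local diffeomorphisms $\bar f^\pm$. The same $V$ works for all nearby games and all sufficiently small initial flows of small players on link 3. So a round, restricted to $V$, has null preimages of null sets.

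The map $L$ is Lipschitz and $\bar f(\xi)=L(\xi)+o(|\xi|)$. Hence $\bar f^{\,t_0}(\xi)=L^{t_0}(\xi)+o(|\xi|)$. There is thus a closed ball $W$ around $0$ such that
$$\bar f^{\,t}(W)\subset\operatorname{int}V\quad(0\le t\le t_0),\qquad \bar f^{\,t_0}(W)\subset\operatorname{int}W.$$
By compactness, these inclusions persist in all games sufficiently near $\mathcal G$. In those games, every trajectory that starts in $W$ remains in $V$.

By Proposition 1(iii), one of those games is regular, has its equilibrium at $\xi=0$, and has a Jacobian of spectral radius greater than one. By Corollary 1, an open set of games around it has an equilibrium in $\operatorname{int}W$ at which $\bar f$ is $C^1$ with spectral radius greater than one.

Fix a game in this open set. A trajectory from $W$ that converges to the equilibrium must enter the null set of Lemma 5 while remaining in $V$. The starting points of such trajectories therefore form a null subset of $W$.

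Finally, consider starting profiles in $\mathcal X$ near $\mathbf x^*$. The first round removes the small players from link 3 and sends $\xi$ into $W$. For each fixed value of the other initial coordinates, this round has null preimages of null sets. Fubini's theorem completes the proof. ∎

## 5. REFERENCES

[1] E. Altman, T. Başar, T. Jiménez, and N. Shimkin. Routing into two parallel links: Game-theoretic distributed algorithms. *J. Parallel Distrib. Comput.*, 61(9):1367–1381, 2001.

[2] O. Brun, B. J. Prabhu, and T. Seregina. On the convergence of the best-response algorithm in routing games. In *VALUETOOLS*, 2013.

[3] T. Chotibut, F. Falniowski, M. Misiurewicz, and G. Piliouras. The route to chaos in routing games: When is Price of Anarchy too optimistic? arXiv:1906.02486, 2019.

[4] C. A. Desoer and M. Vidyasagar. *Feedback Systems: Input-Output Properties*. Academic Press, 1975.

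[5] P. Dubey, O. Haimanko, and A. Zapechelnyuk. Strategic complements and substitutes, and potential games. *Games Econ. Behav.*, 54:77–94, 2006.

[6] A. Ghosh. Continuous best-response dynamics in concave games. arXiv:2612.39751, 2026.

[7] D. Grosu and A. T. Chronopoulos. Noncooperative load balancing in distributed systems. *J. Parallel Distrib. Comput.*, 65:1022–1034, 2005.

[8] T. Harks. Monotonicity, uniqueness and Frank–Wolfe dynamics in atomic splittable congestion games. arXiv:2607.17684, 2026.

[9] M. K. Jensen. Aggregative games and best-reply potentials. *Economic Theory*, 43:45–66, 2010.

[10] W. Kulpa. The Poincaré–Miranda theorem. *Amer. Math. Monthly*, 104:545–550, 1997.

[11] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176:311–337, 2019.

[12] G. Mertzios. Fast convergence of routing games with splittable flows. In *TMFCS*, pages 28–33, 2009.

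[13] A. Orda, R. Rom, and N. Shimkin. Competitive routing in multiuser communication networks. *IEEE/ACM Trans. Networking*, 1(5):510–521, 1993.

# APPENDIX

## A. PROOF OF PROPOSITION 1

We prescribe the marginal costs $\mu_s$ and the equilibrium data of the links. We then put $x^*_{s,j}=(\mu_s-\ell_j^*)_+/d_j$, interpreted as zero on a marginal link, and define the demands by summation. This profile is the equilibrium provided the flows on each link add up to its prescribed load.

For part (iii), give the large player an additional small flow on link 3. Adjust $c_3$, or $r_3$ in the M/M/1 family, so that its marginal cost there remains $\mu_0$. The resulting game is regular, and it tends to the marginal game as the added flow tends to zero.

We prove (i) and (ii) for each family in turn.

### A.1 M/M/1 queues

The flows add up correctly if $r_j=1/\ell_j^*+\sum_ux^*_{u,j}$. On links with $\ell_j^*\le\mu_s$,
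$$d_j=(\ell_j^*)^2,\qquad h_{s,j}=\ell_j^*(2\mu_s-\ell_j^*),\qquad H_j=2\mu_0\ell_j^*.\tag{12}$$

Take $n_1=3k$, $n_2=5k$, $\mu_0=5$, $\mu_1=3$, $\ell_1^*=1-\chi$ and $\ell_2^*=1$. Take $\ell_3^*=4$ for regular games and $\ell_3^*=5$ for marginal games. Let $k\to\infty$, $\chi\downarrow0$ and $\mu_2\to2$. Then
$$a_1\to5,\quad a_2\to3,\quad p\to\frac1{10},\quad \gamma\to\bar\gamma:=\frac1{1+2\ell_3^*},\quad q=\frac{\gamma\chi}{10},$$
$$b_s=\frac12+\frac\chi4\Big(1-\frac1{2\mu_s-1}\Big)+O(\chi^2)\qquad(s=1,2).$$
Thus $M\sim15k$, $\sigma\sim1/(3k)$, $\epsilon\to0$ and $\delta\sim\bar\gamma\chi^2/30$. The choice $\chi^2=5\pi^2\Gamma/(\bar\gamma k)$ gives a critical sequence with gain $\Gamma$. For (ii), take $\mu_2=2$.

For (i), note that $2M$ is affine in $\mu_2$, with slope asymptotic to $10k$. At $\mu_2=2$ it equals $30k+O(k\chi)$. Set $N_k=30k$ and choose $\mu_2$ so that $2M=30k+10\nu$. Then $\mu_2=2+O(\chi)$, and all requirements hold.

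### A.2 An arbitrary admissible function

On $(0,1)$, put
$$E(\rho)=\frac{\rho\phi'(\rho)}{\phi(\rho)}>0,\qquad \kappa(\rho)=\frac{\rho\phi''(\rho)}{\phi'(\rho)}.$$
Consider a used link with utilization $\rho=y_j^*/r_j$, and set $c_j=\ell_j^*/\phi(\rho)$. The flows add up to the load exactly when
$$E(\rho)=\sum_u(\mu_u/\ell_j^*-1)_+ ,\tag{13}$$
where $\mu_u$ is the marginal cost of the class of $u$. In that case,
$$h_{s,j}=d_j\Big(1+\frac{\kappa(\rho)}{E(\rho)}\,(\mu_s/\ell_j^*-1)_+\Big).\tag{14}$$
The capacity $r_j$ does not occur in (13). We can use it to give $d_j=\ell_j^*E(\rho)/(r_j\rho)$ any positive value.

**Choice of utilizations.** There is a sequence $\rho_k$ along which
$$E\to\infty,\qquad \kappa-E\to\infty .$$
Indeed, $E$ is unbounded on $[1/2,1)$, since otherwise $\log\phi$ would be bounded there. For large $k$, choose a subinterval on which $\log E\ge k$, with values $k$ and $2k$ at its left and right endpoints. Its length is less than $1/2$, so it contains a point $\rho_k$ where $E'/E\ge2k$. At that point, $1+\kappa-E=\rho E'/E\ge k$.

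Write $E_k=E(\rho_k)$, $\kappa_k=\kappa(\rho_k)$ and $\theta=1-E_k/\kappa_k\in(0,1)$. Then
$$\frac1{\theta E_k}=\frac1{E_k}+\frac1{\kappa_k-E_k}\to0.\tag{15}$$

**Link 2 and the players.** Give link 2 utilization $\rho_k$, with $\ell_2^*=1$ and $d_2=1-\theta$. Put $\mu_1=3$, $\mu_2=2$ and $C_0=4(1+E(1/2))$. Set
$$n_1=\Big\lfloor \frac{(2-\theta)E_k}{7-3\theta}\Big\rfloor,$$
and choose the integer $n_2$ so that
$$\mu_0:=E_k+1-2n_1-n_2\in[C_0,C_0+1).$$
Then (13) holds, and $n_2=(3-\theta)E_k/(7-3\theta)+O(1)$. By (14), $h_{s,2}=\mu_s-\theta$.

**Link 1.** Let $\chi>0$ be a parameter and $\Sigma=\sum_u\mu_u$. For $k'$ much larger than $k$, give link 1 utilization $\rho_{k'}$, with
$$\ell_1^*=\frac{\Sigma}{n+1+E_{k'}},\qquad d_1=\frac{\chi\Sigma}{\kappa_{k'}}.$$
Then $\ell_1^*<2$ and (13) holds. As $k'\to\infty$ with $k$ fixed, (14) gives
$$d_1\to0,\qquad h_{s,1}\to\chi\mu_s,$$
uniformly for $\chi$ in compact subsets of $(0,\infty)$.

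**Link 3.** For regular games, use utilization $1/2$ and $\ell_3^*=\mu_0/(1+E(1/2))\in[4,\mu_0)$. Since $H_3$ is a positive multiple of $1/r_3$, we can give $\gamma$ any value in $(0,1)$, continuously in the other data.

For marginal games, where $\phi(0)>0$, put $c_3=\mu_0/\phi(0)$. Take $r_3$ so large that $\gamma\ge1-1/k$.

**Verification.** For fixed $k$, all the constants of Section 3 are continuous at the limiting values $d_1=0$ and $h_{s,1}=\chi\mu_s$. We therefore compute with these values. The parameters chosen below range over a compact set for each $k$. We finally take $k'$ so large that each relation in Definition 1 and Proposition 1(i) is perturbed by $o(1)$, uniformly on that set.

The limiting values give $q>0$ and
$$a_s=\frac{(1+\chi)\mu_s-\theta}{1-\theta},\qquad \frac1p=\frac{(1+\chi)\mu_0+1-2\theta}{1-\theta},\qquad \frac qp=\gamma(1+O(\chi)),$$
$$1-b_s=O(\chi)\quad(s=0,1,2),\qquad b_1-b_2=\frac{\chi\theta}{(3+3\chi-\theta)(2+2\chi-\theta)}.$$
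As $k\to\infty$ and $\chi\to0$, we get $pa_s\asymp1$, $n_sa_s\sim M$ and $\epsilon\to0$. Also $\sigma\sim\sigma_0\asymp1/E_k$, where $\sigma_0$ is the value given by these formulas at $\chi=0$. Define
$$\chi_0=\frac{\pi^2\sigma_0(3-\theta)(2-\theta)}{2\theta}.$$
By (15), $\chi_0\to0$. Moreover,
$$\frac{2\delta}{\pi^2\sigma}\sim\frac{\gamma\chi}{\chi_0}.$$

For (ii), take $\chi=\Gamma\chi_0$.

For (i), note that $M$ is affine in $\chi$, with slope of the same order as $M$. Let $N_k$ be the integer part of $2M$ at $\chi=\sqrt{\chi_0}$, and choose $\chi$ so that $2M=N_k(1+\nu\sigma_0)$. Since $1/N_k=O(\sigma_0)$ and $\sigma_0=O(\chi_0)$, we have $\chi=\sqrt{\chi_0}+O(\chi_0)$. Taking $\gamma=\Gamma\sqrt{\chi_0}$ completes the construction.

### A.3 BPR latencies

Equations (13) and (14) also apply to $\phi(\rho)=1+\rho^m$ on $(0,\infty)$. Here $\kappa=m-1$, and $E$ takes every value in $(0,m)$.

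Put $k=\lfloor m/7\rfloor$, $n_1=3k$ and $n_2=2k$, and take
$$(\mu_0,\mu_1,\mu_2)=(5,3,4),\qquad (\ell_1^*,\ell_2^*,\ell_3^*)=(2+\chi,\,2,\,5),\qquad d_1=d_2=1.$$
Link 3 is marginal, with $c_3=5$ and $H_3=0$, so $\gamma=1$. For large $m$ and small $\chi$, equation (13) is solvable on links 1 and 2. Then
$$h_{s,1}=1+\frac{(m-1)(\mu_s-2-\chi)}{7k+3-(5k+1)\chi},\qquad h_{s,2}=1+\frac{(m-1)(\mu_s-2)}{7k+3}.$$
As $m\to\infty$ and $\chi\downarrow0$, the difference $h_{s,1}-h_{s,2}$ is asymptotic to $8\chi/7$, $-2\chi/7$ and $3\chi/7$ for $s=0,1,2$ respectively. Hence
$$a_1\to2,\quad a_2\to3,\quad p\to\frac15,\quad q\sim\frac{8\chi}{175},\quad b_1-b_2\sim\frac\chi{14}.$$
It follows that $M\sim6k$, $\sigma\sim7/(12k)$, $\epsilon\to0$ and $\delta\sim4\chi^2/245$. Taking $\chi$ to be a suitable constant times $k^{-1/2}$ gives any prescribed gain. ∎

## B. AN EXPLICIT UNSTABLE M/M/1 GAME

Take service rates $(744180,\,102045,\,5)$ and the following players, in this order.

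| Number of players | Demand | Equilibrium flows | Marginal cost |
|---|---|---|---|
| 1 | 190 | $(156,33,1)$ | $5/16$ |
| 4000 | 114 | $(96,18,0)$ | $5/24$ |
| 10000 | 39 | $(36,3,0)$ | $5/48$ |

The residual capacities are $(24,12,4)$, and the optimality conditions are immediate. By (12), $a_1=5$, $a_2=2$, $p=1/9$, $q=1/150$, $\epsilon=-0.004$ and $\delta=0.0024$. Thus
$$F_1(z)=9(z-1)+0.996\,(1-G_1G_2)+0.0024\,G_2(1-G_1),$$
with $G_1=(6-5/z)^{-4000}$ and $G_2=(3-2/z)^{-10000}$.

Put $z=\exp((\mathrm i\pi+\zeta)/20000)$, with $|\zeta|\le0.003$. The expansion in Lemma 3 gives
$$G_1=-\exp(-\zeta-0.00148+e_1),\qquad G_2=-\exp(-\zeta-0.00074+e_2),$$
where $|e_1|,|e_2|<5\cdot10^{-6}$. Substitution yields
$$\big|F_1(z)-(2\zeta-0.00258+0.00141\,\mathrm i)\big|<2\cdot10^{-4}.$$
By Rouché's theorem, there is a zero within $2\cdot10^{-4}$ of $\zeta=0.00129-0.000705\,\mathrm i$. By Lemma 2, the Jacobian of a round of exact best responses has an eigenvalue of modulus between $1+5\cdot10^{-8}$ and $1+8\cdot10^{-8}$. The equilibrium is therefore unstable, with a growth rate that a short simulation would not reveal.
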